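# Arbitrarily Slow Convergence of the Jin–Xin Relaxation for a Strictly Hyperbolic System with Convex Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar conservation laws with $BV$ data, the Jin–Xin relaxation converges in $L^2$ at the rate $\varepsilon^{1/4}$. Lorin, Tang, Yang and Zhu base the error bound of their gradual convergence method for physics-informed neural networks (PINNs) on this rate. We show that no general rate holds for systems with large data, even when the relaxation converges. We construct one smooth, strictly hyperbolic $4\times4$ system with a strictly convex entropy, which satisfies the sub-characteristic condition at relaxation speed $a=5$. On a nonempty open set of Riemann data, the relaxation solutions have uniformly bounded variation and converge with an error of exact order $\varepsilon^\alpha$ in $L^1$ and $L^2$. The exponent is an explicit function of two shock speeds and takes every sufficiently small positive value. For $BV$ data with a single jump, tuned so that $\alpha=0$, convergence can be slower than any prescribed function of $\varepsilon$ tending to zero. Networks with values in the state domain inherit these errors once their loss is below a fixed power of $\varepsilon$.

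## 1. Introduction

A system of conservation laws in one space dimension,

$$\partial_tu+\partial_xf(u)=0,\qquad u(0,\cdot)=u_0, \tag{1.1}$$

is approximated in the method of Jin and Xin [2] by the solutions $(u^\varepsilon,v^\varepsilon)$ of

$$\partial_tu+\partial_xv=0,\qquad \varepsilon(\partial_tv+a^2\partial_xu)=f(u)-v,\qquad (u,v)|_{t=0}=(u_0,f(u_0)). \tag{1.2}$$

The sub-characteristic condition asks that the eigenvalues of $Df$ lie in $(-a,a)$.

Lorin, Tang, Yang and Zhu [1] train a PINN on (1.2) while decreasing $\varepsilon$ along a schedule. For scalar laws, under regularity assumptions, they bound the $L^2$ error by a residual term plus $C\varepsilon^{1/4}$. The second term is the relaxation error, and it determines how long the schedule must be. Two of their three benchmarks are Riemann problems for systems, for which they note that no general rate is available [1, §3.4]. We show that no such rate exists.

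**Related work.** Scalar convergence is due to Natalini [3]. For $BV$ data the $L^1$ error is $O(\varepsilon^{1/2})$, see [4], which gives $O(\varepsilon^{1/4})$ in $L^2$. A contact discontinuity attains both orders. Rates for a neural method through scalar shocks are proved in [5].

For systems, Serre [6] proved convergence for a class of $2\times2$ systems, and Bianchini [7] for data of small variation. Zheng [8] proved stability of superposed weak shocks and contacts. For vanishing viscosity and small variation, Bressan and Yang [9] obtained the $L^1$ rate $\varepsilon^{1/2}|\log\varepsilon|$. We know of no earlier example with $BV$ data in which (1.2) converges more slowly than at a contact.

Our mechanism, repeated reflection between large shocks, is well known in the inviscid theory. It underlies the stability conditions of Schochet [10] and Lewicka [11]. It also drives the blow-up examples of Jenssen [12] and Baiti–Jenssen [13], from which we take the idea of a linear block driven by scalar shocks. Lin–Schecter [14] and Lewicka–Zumbrun [15] studied the eigenvalues that such reflections produce, in connection with the Dafermos regularization. Our exponent is an eigenvalue of this kind. What is new here is a system with convex entropy in which it approaches zero, and a proof that it gives the exact error of (1.2), initial layer included.

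The idea is as follows. Two shocks leave the origin, and a wave travels back and forth between them. A round trip multiplies time by a factor $\Lambda$ and amplitude by $\Lambda^{-\alpha}$. The inviscid solution is the sum of infinitely many round trips, accumulating at $t=0$. The relaxation solution contains only those after $t\approx\varepsilon$, and the missing tail has relative size $\varepsilon^\alpha$.

The analysis starts from a polynomial bound whose exponent is the same for all powers of the dilation field $t\partial_t+x\partial_x$ (Proposition 3.2). Interpolation then gives sharp asymptotics (Proposition 3.4). These yield the rate $\varepsilon^\alpha$ on an open set of Riemann data (Theorem 3.6), arbitrarily slow convergence for $BV$ data (Theorem 3.7), and the consequence for trained networks (Corollary 3.9).

Section 2 constructs the system, Section 3 contains the analysis, and Section 4 concludes. Appendix A treats the scalar shocks.

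## 2. A system with two reflecting shocks

We fix $a=5$, the value used in the experiments of [1]. Any other value is obtained by rescaling $x$ and $f$. We write $\xi=x/t$ and $\partial=(\partial_t,\partial_x)$, and call $\{|x|\le at\}$ the cone.

### 2.1. The flux and the scalar shocks

Let $u=(w,z)\in\mathbb R^2\times\mathbb R^2$ and

$$f(w,z)=\big(g_1(w_1),\,g_2(w_2),\,B(w)z\big),\qquad g_1(w)=\tfrac{19}{20}(w^2-w),\quad g_2(w)=\tfrac12(w^2+3w). \tag{2.1}$$

The initial value of $w$ is always $w^\pm$ for $\pm x>0$. The pair $(w^-,w^+)$ lies in a small ball $\mathcal W$ centred at $((1,1),(0,0))$, which we shrink finitely many times. The entropy solution for $w_k$ is a shock of speed $s_k=g_k'\big(\frac12(w_k^-+w_k^+)\big)$. Define

$$\Lambda=\frac{(s_2+1)(4-s_1)}{(s_1+1)(4-s_2)},\qquad \alpha=1-\frac{\log6}{\log\Lambda}. \tag{2.2}$$

At the centre of $\mathcal W$ we have $s_1=0$, $s_2=2$, $\Lambda=6$ and $\alpha=0$. We assume $|\alpha|\le1/8$ on $\mathcal W$.

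The $w$-components of (1.2) do not depend on $B$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\varepsilon=1$, and put*

$$\hat w_k=\frac{w_k-w_k^+}{w_k^--w_k^+},\qquad \beta_k=\tfrac12g_k''\,(w_k^--w_k^+),\qquad \bar w_k(y)=\frac1{1+e^{\beta_ky/(a^2-s_k^2)}}.$$

*The following hold uniformly on $\mathcal W$.*

1. *The function $\hat w_k$ takes values in $[0,1]$, is nonincreasing in $x$, and equals its initial value outside the cone. In the cone, $\hat w_k\ge e^{-t}/4$.*
2. *$\|\hat w_k(t)-\bar w_k(\cdot-s_kt)\|_{L^1}\le C$.*
3. *In the cone, $\hat w_k$ is smooth up to the boundary, and $|\partial^n(\hat w_k-\bar w_k(x-s_kt))|\le C_ne^{-c_nt}$ for all $n\ge0$, with $c_n>0$.*

### 2.2. The matrix $B$ and the entropy

We take $B=QP^{-1}$, where $(P,Q)$ is an entropy pair for the $w$-equations with values in the symmetric matrices. The matrix $B$ will vary only in the exponential tails of the shock profiles, and slowly there.

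Let $D=\operatorname{diag}(-1,4)$, $\mu_k=g_k'(0)$ and $J_k=D-\mu_k$. Thus

$$J_1=\operatorname{diag}\big(-\tfrac1{20},\tfrac{99}{20}\big),\qquad J_2=\operatorname{diag}\big(-\tfrac52,\tfrac52\big).$$

The identity component of $\{O:OJ_kO^T=J_k\}$ is a group of hyperbolic rotations. Through $O$ it acts transitively on the lines where the form $J_k^{-1}$ is negative. Through $O^{-T}$ it acts transitively on those where $J_k$ is negative. The form $J_1^{-1}$ is negative at $(1,8)$, and $J_2$ is negative at $(1,-\frac34)$. Hence there are smooth paths $O_k(\sigma)$ in these groups, constant for $\sigma\le-3$ and for $\sigma\ge-2$, with

$$O_1(-3)=I,\quad O_1(-2)e_1\parallel(1,8),\qquad O_2(-3)^{-T}e_1\parallel(1,-\tfrac34),\quad O_2(-2)=I.$$

Put $B_L=(O_1DO_1^{-1})(-2)$ and $B_R=(O_2DO_2^{-1})(-3)$. Then

$$B_L^T\ell_L=4\ell_L,\qquad B_R^T\ell_R=-\ell_R,\qquad\text{where }\ \ell_L=(-8,1),\quad\ell_R=(1,-\tfrac34). \tag{2.3}$$

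Let $\delta>0$, $N_1=2$ and $N_2\ge2$. Fix a nonzero function $0\le\chi_0\in C_c^\infty(-1,0)$, and set

$$P_k=O_kO_k^T+\chi_0S_k,\qquad S_k=\delta\,\frac{\int e^{\sigma/\delta}(O_kO_k^T)'\,d\sigma}{\int e^{\sigma/\delta}\chi_0\,d\sigma}=O(e^{-1/\delta}),$$

$$Q_k(\sigma)=J_k+\mu_kP_k(\sigma)+g_k''\int_{-\infty}^\sigma e^{(\tau-N_k)/\delta}P_k'(\tau)\,d\tau.$$

The choice of $S_k$ makes the last integral vanish for $\sigma\ge0$. Since $J_k+\mu_kO_kO_k^T=O_kDO_k^T$, we obtain

$$(P_k,Q_k)-(O_kO_k^T,\,O_kDO_k^T)\ \text{ vanishes outside }[-3,0]\text{ and is }O(e^{-1/\delta})\text{ in }C^1, \tag{2.4}$$

uniformly in $N_k$. We evaluate these matrices, and $B_k=Q_kP_k^{-1}$, at

$$\sigma_k=\delta\log w_k+N_k\qquad(\sigma_k=-\infty\text{ if }w_k\le0).$$

They are then smooth functions of $w_k$, and $dQ_k/dw_k=g_k'(w_k)\,dP_k/dw_k$.

The parameters are chosen in the following order.

*First,* we fix $\delta$ small. The finitely many conditions on it, here and in Section 3, involve only constants independent of $\delta$, $N_2$ and the data. Such constants are written $c_*,C_*$.

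*Second,* let $r_1=e^{-5/\delta}$. There is $r_2>0$ such that $\hat w_1\ge r_1/4$ implies $\hat w_2\ge r_2$. For large $t$ this follows from Lemma 2.1(3) and $s_1<s_2$. For bounded $t$ it follows from Lemma 2.1(1). So $\hat w$ takes values in the convex set

$$\{w\in[0,1]^2:\ w_1\le r_1/4+w_2/r_2\}.$$

Let $G$ be a small convex open neighbourhood of this set, with $w_1<r_1/2+w_2/r_2$ on $\overline G$. Choose $N_2$ with $e^{-N_2/\delta}\le r_1r_2/2$. At every point of $\overline G$ we then have $\sigma_1<-3$ or $\sigma_2>0$.

*Third,* shrink $\mathcal W$ so that $w$ stays in a compact subset of $G$ and $|w_k^+|\le\frac12e^{-(N_k+4)/\delta}$.

Now define

$$P=P_1+P_2-I,\qquad Q=Q_1+Q_2-D,\qquad B=QP^{-1},\qquad\Omega=G\times\{|z|<1\}.$$

Near each point of $\overline G$, the pair $(P,Q)$ coincides with $(P_1,Q_1)$ or with $(P_2,Q_2)$.

**Proposition 2.2.** *On the convex domain $\Omega$, the flux (2.1) is smooth and strictly hyperbolic, with eigenvalues in $(-a,a)$. The second and third fields are genuinely nonlinear, and the other two are linearly degenerate. For large $K_0$,*

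$$\eta=K_0|w|^2+z\cdot P(w)^{-1}z$$

*is a uniformly convex entropy.*

*Proof.* The eigenvalues are $g_1'(w_1)$, $g_2'(w_2)$ and those of $B$. The first two lie close to $[-\frac{19}{20},\frac{19}{20}]$ and $[\frac32,\frac52]$. By (2.4), those of $B$ are real and close to $-1$ and $4$. They do not depend on $z$, and $g_k''>0$. This proves the statements about the fields.

For a smooth solution, put $y=P^{-1}z$. Then $P_t+Q_x=0$, so $Py_t+Qy_x=0$. By symmetry of $P$ and $Q$,

$$(y\cdot Py)_t+(y\cdot Qy)_x=0.$$

Thus $\eta$ is an entropy. The Hessian of $z\cdot P^{-1}z$ is bounded on $\Omega$ and its $z$-block is uniformly positive. A large $K_0$ therefore gives uniform convexity. ∎

### 2.3. The limit problem

Let $B^0(\xi)$ equal $B_L$, $D$ and $B_R$ on $\xi<s_1$, $s_1<\xi<s_2$ and $\xi>s_2$, respectively. When $w$ is the entropy solution, the locally bounded weak solutions of the $z$-equation are the functions $z=Z_x$, where $Z$ is locally Lipschitz and

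$$Z_t+B^0Z_x=0,\qquad Z(0,0)=0. \tag{2.5}$$

If $|z|<1$, then $(w,z)$ satisfies the entropy inequality for $\eta$, after increasing $K_0$ once more. Indeed, in each of the three sectors $z\cdot P^{-1}z$ is a sum of squares of transported components, so it is conserved. On the two shocks its production is bounded, while $K_0|w|^2$ is dissipated at a rate at least $cK_0$. Both shocks are Lax shocks.

Put $A(t)=Z_1(t,s_1t)$. Follow $Z_1$ backward at speed $-1$ to the second shock, and then $Z_2$ backward at speed $4$ to the first. This path ends at time $t/\Lambda$. By (2.3), the data determine $\ell_L\cdot Z$ in the left sector and $\ell_R\cdot Z$ in the right sector. Therefore

$$A(t)=6A(t/\Lambda)+\ell_R\cdot Z\big(0,(s_1+1)t\big)+\tfrac34\,\ell_L\cdot Z\big(0,(s_1-4)t/\Lambda\big). \tag{2.6}$$

Conversely, a locally Lipschitz solution of (2.6) determines a solution of (2.5) by characteristics.

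We use the data

$$z(0,x)=|x|^\gamma z^\pm\quad(\pm x>0),\qquad0\le\gamma\le\tfrac18,\qquad|z^-|+|z^+-e_1|<\tfrac1{100}. \tag{2.7}$$

The last two terms of (2.6) then sum to $bt^{1+\gamma}$, with $\frac12\le b\le2$. Suppose that $\alpha\ge0$ and $\nu:=\alpha+\gamma>0$. Since $6=\Lambda^{1-\alpha}$, equation (2.6) has the solution

$$A^0(t)=\kappa t^{1+\gamma},\qquad\kappa=\frac b{1-\Lambda^{-\nu}}\asymp\frac1\nu. \tag{2.8}$$

Let $Z^0$ be the corresponding solution of (2.5), and let $z^0=Z^0_x$. In each sector, the characteristic component of $z^0$ with speed $\lambda$ has the form $c_\pm|x-\lambda t|^\gamma$ for $\pm(x-\lambda t)>0$, with $|c_\pm|\le C\kappa$.

## 3. Theoretical analysis

In §§3.1–3.3 we take $\varepsilon=1$, $\alpha\ge0$, $\nu>0$ and the data (2.7). Unless stated otherwise, **constants are uniform in $w^\pm$, $z^\pm$ and $\gamma$**, in particular as $\nu\to0$.

### 3.1. Regularity and linear tools

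Let $m$ be the relaxation flux of $z$. Define $Z$ by $Z_x=z$, $Z_t=-m$ and $Z(0,0)=0$. Then

$$LZ:=\Box Z+Z_t+B(w)Z_x=0,\qquad\Box=\partial_t^2-a^2\partial_x^2.$$

Let $\Gamma=t\partial_t+x\partial_x$. The dilated pair $(z,m)(\tau t,\tau x)$ solves a linear system with constant principal part. By Lemma 2.1, its bounded coefficients depend smoothly on $\tau$, and its data are $\tau^\gamma$ times the original data. Differentiating the integral equations along characteristics in $\tau$ gives

$$|\Gamma^n(z,m)|\le C_{n,T}(1+|x|)\qquad(0\le t\le T,\ n\ge0). \tag{3.1}$$

This covers bounded time intervals in the estimates below.

**An energy identity.** Let $\Sigma(t,x)$ be symmetric and positive, with $\Sigma B$ symmetric. Denote the associated inner product and norm by $\langle\cdot,\cdot\rangle$ and $|\cdot|_\Sigma$. Put

$$e[Y]=\tfrac12|Y|_\Sigma^2+\langle Y,Y_t\rangle+|Y_t|_\Sigma^2+a^2|Y_x|_\Sigma^2\ \asymp\ |Y|_\Sigma^2+|\partial Y|_\Sigma^2.$$

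Multiplying $LY$ by $\Sigma(Y+2Y_t)$ gives

$$\begin{aligned}
&\partial_te[Y]+\partial_x\big(\tfrac12\langle Y,BY\rangle-a^2\langle Y+2Y_t,Y_x\rangle\big)+|Y_t+BY_x|_\Sigma^2+\langle Y_x,(a^2-B^2)Y_x\rangle\\
&\quad=\tfrac12Y\cdot\big(\Sigma_t+(\Sigma B)_x\big)Y+\langle Y+2Y_t,LY\rangle+O\big(|\partial\Sigma|(|Y|+|\partial Y|)|\partial Y|\big).
\end{aligned} \tag{3.2}$$

By the sub-characteristic condition, the last two terms on the left are at least $c_*|\partial Y|_\Sigma^2$. By mollification, (3.2) holds for $Y\in H^1_{\rm loc}$ with $\Box Y\in L^2_{\rm loc}$.

**Constant coefficients.** Let $(\zeta,\phi)$ solve the relaxation equations with scalar flux $\lambda\zeta$, where $\lambda\in\{-1,4\}$. The variables $p_\pm=(a\zeta\pm\phi)/(a\pm\lambda)$ satisfy

$$(\partial_t\pm a\partial_x)p_\pm=\frac{a\mp\lambda}{2a}(p_\mp-p_\pm).$$

This system is cooperative, so it obeys the comparison principle on the line and in sectors. For convex $H$,

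$$\sum_\pm(a\pm\lambda)(\partial_t\pm a\partial_x)H(p_\pm)\le0. \tag{3.3}$$

For $|s|<a$ it has the solutions

$$\zeta=\exp\Big(\frac{\lambda-s}{a^2-s^2}(x-st)\Big),\qquad\phi=s\zeta, \tag{3.4}$$

for which $p_\pm>0$.

**Lemma 3.1.** *Take equilibrium data $\zeta_0=c_\pm|x|^\gamma$ for $\pm x>0$, with $|c_\pm|\le1$. Let $Y_x=\zeta$ and $Y_t=-\phi$. In the cone, for $t\ge1$,*

$$|Y(t,x)-Y(0,x-\lambda t)|\le Ct^{(1+\gamma)/2},\qquad|p_\pm(t,x)-\zeta_0(x-\lambda t)|\le Ct^\gamma\min\Big(1,\frac{\sqrt t}{|x-\lambda t|}\Big).$$

*For any equilibrium data of bounded variation, $\|\zeta(t)-\zeta_0(\cdot-\lambda t)\|_{L^1}\le C\sqrt t\;TV(\zeta_0)$.*

*Proof.* We use Kac's representation [16]. Let $V$ be the stationary Markov chain on $\{\pm a\}$ that leaves $\pm a$ at rate $(a\mp\lambda)/2a$, and let $X_t=\int_0^tV$. Then $\mathbb EX_t=\lambda t$ and $\operatorname{Var}X_t\le2a^2t$. Moreover,

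$$p_\pm(t,x)=\mathbb E[\zeta_0(x-X_t)\mid V_0=\pm a],\qquad Y(t,x)=\mathbb E\,Y(0,x-X_t).$$

The first estimate follows by Taylor expansion about $x-\lambda t$, since $|\zeta_0(y+h)-\zeta_0(y)|\le2|h|^\gamma$. For $|y|,|h|\le2at$, this difference is also at most $Ct^\gamma\min(1,|h|/|y|)$, which gives the second estimate. The third follows from $\|\zeta_0(\cdot+h)-\zeta_0\|_{L^1}\le|h|\,TV(\zeta_0)$. ∎

### 3.2. A polynomial bound

Choose a smooth nondecreasing function $h$ with $0<h\le\frac14$ that is constant on each side of $[-4,1]$. On $[-3,0]$, let $h'/h$ be a large constant independent of $\delta$. Put $\psi=h'(\sigma_1)+h'(\sigma_2)$.

By Lemma 2.1 and the bound on $|w_k^+|$, the following hold for $t\ge t_0$, with $t_0$ large.

- $B=B_1$ for $\xi\le\frac32$, and $B=B_2$ for $\xi\ge\frac12$.
- $B=B^0$ and $\psi=0$ outside the strips $|x-s_kt|\le C$.
- Where $-4\le\sigma_k\le1$,

$$c_*\delta\le-\partial_x\sigma_k\le C_*\delta,\qquad|(\partial_t+s_k\partial_x)\sigma_k|\le Ce^{-ct}. \tag{3.5}$$

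On functions of $y=x-s_kt$, the field $\Gamma$ acts as $y\partial_y$. Hence also $|\Gamma^nB|\le C_n\psi$ for $n\ge1$ and $t\ge t_0$.

**Proposition 3.2.** *There is $K$ such that, for every $n\ge0$ and $t\ge1$,*

$$\|\Gamma^nZ(t)\|_{L^2(-at,at)}+\|\Gamma^n\partial Z(t)\|_{L^2(-at,at)}\le C_nt^K.$$

*Proof. Step 1: the weight.* We use a weight of Goodman's type [17]. Set

$$H_k=(Q_k-\mu_kP_k)^{-1}+hP_k^{-1},\qquad\Sigma_k=H_k(B_k-s_k)^{-1}=P_k^{-1}\big[(B_k-\mu_k)^{-1}+h\big](B_k-s_k)^{-1}.$$

The matrix $B_k$ is self-adjoint for the inner product $P_k^{-1}$. The function $[(\lambda-\mu_k)^{-1}+h]/(\lambda-s_k)$ is positive near $\lambda=-1$ and near $\lambda=4$. So $\Sigma_k$ and $\Sigma_kB_k$ are symmetric, and $c_*\le\Sigma_k\le C_*$.

By (2.4), the $\sigma$-derivative of the first term of $H_k$ is $O(e^{-1/\delta})$ and is supported in $[-3,0]$. The choice of $h$ therefore gives $H_k'\ge c_*h'$ and $|\Sigma_k'|\le C_*h'$.

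Let $\chi$ be a smooth cutoff equal to $1$ for $\xi\le\frac12$ and to $0$ for $\xi\ge\frac32$. Put

$$\Sigma=(1+\xi^2)^{-3}\big(\chi(\xi)\Sigma_1(\sigma_1)+(1-\chi(\xi))\Sigma_2(\sigma_2)\big).$$

Since $\partial_t\Sigma_k+\partial_x(\Sigma_kB_k)=(\partial_t+s_k\partial_x)\Sigma_k+\partial_xH_k$, (3.5) yields

$$\Sigma_t+(\Sigma B)_x\le(-c_*\delta\psi+C/t)\Sigma,\qquad|\partial\Sigma|\le(C_*\delta\psi+C/t)|\Sigma|.$$

For small $\delta$ and large $t_0$, Young's inequality bounds the error in (3.2) by half the dissipation plus $(C_*\delta^2\psi+Ct^{-2})|Y|_\Sigma^2$. Thus, for $t\ge t_0$,

$$\frac d{dt}\int e[Y]+c\int\big(|\partial Y|_\Sigma^2+\psi|Y|_\Sigma^2\big)\le\frac{C_0}t\int e[Y]+\int\langle Y+2Y_t,LY\rangle. \tag{3.6}$$

*Step 2: commutation.* Let $Y_n=(\Gamma-1)^nZ$, so that $\partial Y_n=\Gamma^n\partial Z$. Put $\mathcal E_n=\int e[Y_n]$ and $\mathcal D_n=\int|\partial Y_n|_\Sigma^2$. Both are finite by (3.1). From $\Gamma\Box=\Box(\Gamma-2)$ we get

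$$LY_n=-\sum_{i<n}\binom ni\Big[(-1)^{n-i}\Box Y_i+(\Gamma^{n-i}B)\,\partial_xY_i\Big].$$

By induction, $|\Box Y_i|\le C_i\sum_{l\le i}|\partial Y_l|$. Hence the terms $\langle\partial_tY_n,LY_n\rangle$ and $\langle Y_n,(\Gamma^{n-i}B)\partial_xY_i\rangle$ are absorbed on the left of (3.6), at the cost of $C_n\sum_{i<n}\mathcal D_i$. In the remaining terms we integrate by parts:

$$\int\langle Y_n,\Box Y_i\rangle=\frac d{dt}\int\langle Y_n,\partial_tY_i\rangle+O\Big(\int\big(|\partial Y_n|_\Sigma+(\psi+t^{-1})|Y_n|_\Sigma\big)|\partial Y_i|_\Sigma\Big).$$

Moving the time derivatives to the left gives modified energies $\tilde{\mathcal E}_n$ with

$$|\tilde{\mathcal E}_n-\mathcal E_n|\le C_n\sum_{i<n}\sqrt{\mathcal E_n\mathcal E_i},\qquad\tilde{\mathcal E}_n'+\frac c2\mathcal D_n\le\frac{C_0+1}t\mathcal E_n+C_n\sum_{i<n}\mathcal D_i.$$

Take $\tau>0$ small, depending on $n$. Then $\mathcal E=\sum_{i\le n}\tau^i\tilde{\mathcal E}_i$ is within a factor $2$ of $\sum_{i\le n}\tau^i\mathcal E_i$, and the terms $\mathcal D_i$ on the right are absorbed. Hence $\mathcal E'\le2(C_0+1)\mathcal E/t$. The resulting exponent does not depend on $n$. ∎

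### 3.3. From the polynomial bound to the sharp error

Let $\mathcal I=(-\frac34,\frac72)$, an interval that contains $s_1,s_2$ and stays away from the eigenvalues of $B$. Estimates on $\mathcal I$ are understood for $t\ge1$, uniformly for $\xi$ in compact subsets of $\mathcal I$.

Write $F\prec t^M$ if $F=O(t^{M'})$ on $\mathcal I$ for every $M'>M$. Call $F$ *tempered* if, for some $K$, we have $\Gamma^nF=O(t^K)$ on $\mathcal I$ for all $n$. The Landau–Kolmogorov interpolation inequality, applied along rays on unit intervals of $\log t$, gives

$$F\text{ tempered and }F\prec t^M\quad\Longrightarrow\quad\Gamma F\prec t^M. \tag{3.7}$$

**Lemma 3.3.** *The trace $A(t)=Z_1(t,s_1t)$ of the relaxation solution satisfies*

$$A(t)=6A(t/\Lambda)+bt^{1+\gamma}+R_0(t). \tag{3.8}$$

*With $E=A-A^0$, we have on $\mathcal I$*

$$Z-Z^0=\sum_{i=1}^2c_i(\xi)\,E\big(\tau_i(\xi)t\big)+R. \tag{3.9}$$

*Here $c_i$, $\tau_i$ and $1/\tau_i$ are bounded, and $R_0,\Gamma R_0,R,\Gamma R=O(t^{2/3})$.*

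*Proof. Step 1: an ordinary differential equation in $x$.* Let $j=m-\xi z=-\Gamma Z/t$. Substituting $\partial_t=t^{-1}\Gamma-\xi\partial_x$ into the equations for $(z,m)$ gives

$$(a^2-\xi^2)z_x=(B-\xi)z-j-t^{-1}(\Gamma j+2\xi\Gamma z),\qquad j_x=-t^{-1}(\Gamma+1)z. \tag{3.10}$$

By Proposition 3.2 and Sobolev's inequality, $Z$ and $j$ are tempered. Applying $(\Gamma+1)^n$ to the first equation bounds $\partial_x\Gamma^nz$ in $L^2$, so $z$ is tempered too.

Suppose that $y$ is polynomially bounded on $\mathcal I$ and solves $(a^2-\xi^2)y_x=(B-\xi)y+F$. For $t\ge t_0$ and intervals $\mathcal I'\Subset\mathcal I''\Subset\mathcal I$, we claim that

$$|y(t,x)|\le Ce^{-ct}+C\int_{t\mathcal I''}e^{-c_*|x-x'|}|F(t,x')|\,dx'\qquad(\xi\in\mathcal I'). \tag{3.11}$$

To see this, pass to a basis of unit eigenvectors of $B$. By (3.5), this adds a term bounded by $C_*\delta|y|$. One diagonal coefficient is at most $-2c_*$, and the other is at least $2c_*$. Integrate the first component from the left end of $t\mathcal I''$ and the second from the right end. This bounds $|y|$ by decaying boundary terms plus $C_*e^{-2c_*|\cdot|}*(|F|+\delta|y|)$. For small $\delta$ the Neumann series converges and gives (3.11).

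*Step 2: the inviscid residual.* Assume $Z\prec t^M$ with $M\ge1+\gamma$. By (3.7), $j,\Gamma j\prec t^{M-1}$. If $z\prec t^{M_1}$, then (3.7), (3.10) and (3.11) give $z\prec t^{\max(M,M_1)-1}$. After finitely many repetitions, $z,\Gamma z\prec t^{M-1}$.

Now apply (3.11) to $y=z-(B-\xi)^{-1}j$. By (3.10), its source satisfies

$$|F|\le C\psi|j|+Ct^{-1}\big(|j|+|\Gamma j|+|z|+|\Gamma z|\big). \tag{3.12}$$

Let $\rho=\sum_ke^{-c_*|x-s_kt|}$. For every $M'>M$ we obtain

$$Z_t+B^0Z_x=(B-\xi)y+(B^0-B)z=O\big(t^{M'-1}(t^{-1}+\rho)\big).$$

Consider a segment of speed $-1$ or $4$ between two rays of $\mathcal I$. Times along it are comparable, and the integral of $t^{-1}+\rho$ along it is bounded. So within each sector of $B^0$, the characteristic components of $Z$ are transported with an error $\prec t^{M-1}$.

*Step 3: incoming waves.* For $t\ge t_0$ and $\xi\ge\frac94$, the component $\ell_R\cdot z$ solves the scalar relaxation equations with $\lambda=-1$. Subtract the whole-line scalar solution with the same initial datum. The difference and its potential vanish for $x>at$, and the difference is polynomially bounded on $\xi=\frac94$.

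Comparison with (3.4), with $s=\frac52$, shows that the difference and its potential are exponentially small for $\xi\ge3$. On the left we argue in the same way in $\xi\le-\frac18$, with $\lambda=4$ and $s=-\frac14$. Lemma 3.1 then gives

$$\begin{aligned}
\ell_R\cdot Z(t,x)&=\ell_R\cdot Z(0,x+t)+O(t^{(1+\gamma)/2}),&&3\le\xi\le a,\\
\ell_L\cdot Z(t,x)&=\ell_L\cdot Z(0,x-4t)+O(t^{(1+\gamma)/2}),&&-a\le\xi\le-\tfrac12.
\end{aligned}$$

*Step 4: iteration.* Steps 2 and 3 allow us to repeat the derivation of (2.6). They give (3.8) with

$$R_0\prec t^{\max(M-1,\,(1+\gamma)/2)}.$$

Up to errors of the same order, $Z-Z^0=E(t)\,(1,8)$ on the first shock. In the middle sector, trace both components to that shock, the first forward and the second backward. In each outer sector, the incoming component of $Z-Z^0$ is an error term, and the outgoing one is traced back to the adjacent shock. This gives (3.9), with the same bound for $R$.

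Since $6\le\Lambda$, iterating (3.8) gives $A\prec t^{\max(M-1,\,1+\gamma)}$. The same tracing, applied to $Z$ itself, writes $Z$ as $\sum_ic_iA(\tau_it)+R$ plus data terms of size $O(t^{1+\gamma})$. These terms do not involve $\kappa$. Hence $Z\prec t^{\max(M-1,\,1+\gamma)}$, uniformly in $\nu$.

Starting from Proposition 3.2, we reach $M=1+\gamma$ in finitely many steps. Then $R_0,R\prec t^{9/16}$. Both are tempered, uniformly in $\nu$, by (3.8) and the expression for $Z$ just given. So (3.7) finishes the proof. ∎

**Proposition 3.4.** *There is $\nu_0>0$ such that, if $0<\nu\le\nu_0$, then*

$$|z(t,x)|\le C\kappa(1+t)^\gamma\qquad(|x|\le at), \tag{3.13}$$

$$\int_{-at}^{at}|z-z^0|^2\,dx\le C\kappa^2t^{1-2\alpha}\qquad(t>0), \tag{3.14}$$

$$\int_{s_1t}^{s_2t}(z^0_1-z_1)\,dx\ge\kappa\,t^{1-\alpha}\qquad(t\ge1). \tag{3.15}$$

*Proof. Lower bound.* By (2.8) and (3.8),

$$t^{\alpha-1}E(t)=(t/\Lambda)^{\alpha-1}E(t/\Lambda)+O(t^{\alpha-1/3}).$$

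The errors are uniformly summable along geometric sequences, because $\alpha\le\frac18$. For $1\le t\le\Lambda$ we have $A=O(1)$ by (3.1). Since $\kappa\nu\le C$, on this interval

$$t^{\alpha-1}E(t)=-\kappa t^\nu+O(1)=-\kappa+O(1).$$

The same recurrence holds for $\Gamma E$. Therefore, for all $t\ge1$,

$$E(t)=\big(-\kappa+O(1)\big)t^{1-\alpha},\qquad\Gamma E(t)=O(\kappa t^{1-\alpha}). \tag{3.16}$$

In particular, the initial layer contributes only $O(1)$ to a coefficient of size $\kappa\asymp1/\nu$, so it cannot cancel that coefficient when $\nu$ is small.

Let $d=(s_2+1)/(s_1+1)$, which is close to $3$. The first component of (3.9) on the second shock is $E(dt)+O(t^{2/3})$. So the integral in (3.15) equals

$$E(t)-E(dt)+O(t^{2/3})=\big(\kappa(d^{1-\alpha}-1)+O(1)\big)t^{1-\alpha}.$$

Since $d^{1-\alpha}-1\ge\frac32$, (3.15) holds for small $\nu$.

*Upper bound on $\mathcal I$.* Put $j^0=-\Gamma Z^0/t=(B^0-\xi)z^0$. By (3.9) and (3.16),

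$$j-j^0=O(\kappa t^{-\alpha}),\qquad j=O(\kappa t^\gamma).$$

Step 2 above, with $M=1+\gamma$, shows that the last term of (3.12) is $O(t^{-1/2})$. Thus (3.11) gives $y=O(t^{-1/2}+\kappa t^\gamma\rho)$. Since $z=y+(B-\xi)^{-1}j$ and $m=j+\xi z$,

$$|z-z^0|+|m-B^0z^0|\le C\kappa\,(t^{-\alpha}+t^\gamma\rho)\qquad\text{on }\mathcal I. \tag{3.17}$$

This proves (3.13) and (3.14) for the region $-\frac12\le\xi\le3$.

*Upper bound in the outer sectors.* In $\xi\ge3$, $t\ge t_0$, let $\zeta$ be a characteristic component of $z$ with speed $\lambda$. The corresponding component of $z^0$ is $\zeta_0(x-\lambda t)$, where $\zeta_0=c_\pm|x|^\gamma$ and $|c_\pm|\le C\kappa$. Let $\tilde\zeta$ be the whole-line scalar relaxation solution with datum $\zeta_0$.

The difference $\zeta-\tilde\zeta$ vanishes for $x>at$. Its variables $p_\pm$ are $O(\kappa)$ at $t=t_0$. By (3.17) and Lemma 3.1, they are $O(\kappa t^{-\alpha})$ on $\xi=3$. The comparison principle, and (3.3) with $H(p)=p^2$, give

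$$|\zeta-\tilde\zeta|\le C\kappa,\qquad\int_{3t}^{at}|\zeta-\tilde\zeta|^2dx\le C\kappa^2t^{1-2\alpha}.$$

By Lemma 3.1, $|\tilde\zeta|\le C\kappa t^\gamma$ in the cone, and

$$\int_{3t}^{at}|\tilde\zeta-\zeta_0(x-\lambda t)|^2dx\le C\kappa^2t^{2\gamma+1/2}\le C\kappa^2t^{1-2\alpha}.$$

The sector $\xi\le-\frac12$ is treated in the same way. Bounded times are covered by (3.1). ∎

**Lemma 3.5.** *If $\gamma=0$ and $0<\alpha\le\nu_0$, then $\sup_{t\ge0}TV(z(t))<\infty$.*

*Proof.* Here constants may depend on $\alpha$. The solution is constant on each side of the cone. Inside, it solves a Goursat problem with smooth coefficients and data. So its variation is bounded for $t\le t_0$.

We have $\Gamma z^0=\Gamma j^0=0$. By (3.17), $(z-z^0,j-j^0)$ is $O(t^{-\alpha})$ in $L^1_{\rm loc}(\mathcal I,d\xi)$. The interpolation argument behind (3.7) applies to $L^1$-valued functions, so $(\Gamma z,\Gamma j)$ is $O(t^{-\alpha/2})$ in the same norm. Using (3.12), (3.11) and (3.10) in turn, we see that $\int|F|\,dx$, $\int|y|\,dx$ and $\int|z_x|\,dx$ are bounded on compact subsectors of $\mathcal I$.

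Near the rays $\xi=-\frac12$ and $\xi=3$, both $B$ and $z^0$ are constant, so $(z-z^0,j-j^0)$ solves (3.10) there. This pair and its $\Gamma$-derivative are $O(t^{-\alpha/2})$ pointwise. The same three estimates give $z_x=O(t^{-1-\alpha/2})$ on these rays, and likewise for $m_x=\xi z_x-\Gamma z/t$. This bound is integrable in time. Applying (3.3) with $H(p)=|p|$ to difference quotients in $x$ now bounds the variation in the outer sectors. ∎

### 3.4. The relaxation limit

We return to general $\varepsilon$. For the data (2.7), the solution of (1.2) is

$$w^\varepsilon(t,x)=w(t/\varepsilon,x/\varepsilon),\qquad z^\varepsilon(t,x)=\varepsilon^\gamma z(t/\varepsilon,x/\varepsilon).$$

For $0<\varepsilon\le\frac12$ and $t\le1$, Proposition 3.4 gives $|z^\varepsilon|\le C/\nu$ in the cone, together with

$$\|z^\varepsilon(t)-z^0(t)\|_{L^2(-at,at)}\le\frac C\nu\,\varepsilon^\nu,\qquad\int_{s_1t}^{s_2t}(z_1^0-z_1^\varepsilon)\,dx\ge\frac c\nu\,\varepsilon^\nu\quad\text{for }t\ge\tfrac12. \tag{3.18}$$

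By Lemma 2.1, the error in $w$ is $O(\varepsilon)$ in $L^1$ and $O(\varepsilon^{1/2})$ in $L^2$.

**Theorem 3.6 (exact rate for Riemann data).** *Consider the system of Proposition 2.2, with $a=5$. There are $\alpha_0\in(0,\frac18]$ and a nonempty open set $\mathcal U\subset\Omega\times\Omega$ of Riemann data on which the exponent (2.2) has range $(0,\alpha_0)$. For each datum in $\mathcal U$ the following hold.*

1. *The solutions $u^\varepsilon$ stay in a compact subset of $\Omega$, and $\sup_{\varepsilon,t}TV(u^\varepsilon(t))<\infty$.*
2. *Problem (1.1) has exactly one bounded weak solution $u^0$ whose $w$-components are the scalar entropy solutions. It is piecewise constant, consists of two Lax shocks and at most two contacts, and satisfies the entropy inequality for $\eta$.*
3. *There are $c,C>0$, depending on the datum, such that for $q\in\{1,2\}$ and $0<\varepsilon\le\frac12$,*

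$$c\,\varepsilon^\alpha\le\|u^\varepsilon-u^0\|_{L^q([0,1]\times\mathbb R)}\le C\varepsilon^\alpha.$$

*Proof.* The exponent vanishes at the centre of $\mathcal W$ and increases strictly with $w_2^-$. So it takes all values in $(0,\alpha_0)$ for some $\alpha_0\le\min(\nu_0,\frac18)$.

Let $\mathcal U$ consist of the data $(w^\pm,\varsigma z^\pm)$ with $(w^-,w^+)\in\mathcal W$, $0<\alpha<\alpha_0$, $z^\pm$ as in (2.7), and $0<\varsigma<c_0\alpha$. This set is open.

The $z$-equations are linear, so the results above apply with $\gamma=0$, after multiplication by $\varsigma$. For small $c_0$, (3.13) gives $|z^\varepsilon|\le\frac12$. Lemma 3.5 and the monotonicity of $w$ complete the proof of (1). Statement (3) follows from (3.18), since the error vanishes outside the cone.

Existence and admissibility in (2) were shown in §2.3. For the difference of two bounded solutions, (2.6) gives

$$|A(t)|=6^n|A(\Lambda^{-n}t)|\le C(6/\Lambda)^nt\longrightarrow0.$$

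So $A=0$, and the difference vanishes by characteristics. ∎

**Theorem 3.7 (arbitrarily slow convergence).** *Consider the same system. Let $\pi$ be a probability measure on $(0,\alpha_0]$, and put*

$$\omega(\varepsilon)=\int\varepsilon^\gamma\,d\pi(\gamma).$$

*There is a datum $u_0$ of bounded variation, continuous except for one jump, with the following properties for $0\le t\le1$ and $0<\varepsilon\le\frac12$. The solutions $u^\varepsilon$ stay in a compact subset of $\Omega$. They converge to an entropy solution $u^0$ of bounded variation, and*

$$c\,\omega(\varepsilon)\le\|u^\varepsilon-u^0\|_{L^q([0,1]\times\mathbb R)}\le C\omega(\varepsilon),\qquad q\in\{1,2\}.$$

*Given any positive function $\omega_*$ with $\omega_*(\varepsilon)\to0$ as $\varepsilon\to0$, one can choose $\pi$ so that $\omega/\omega_*\to\infty$.*

*Proof.* Take $(w^-,w^+)$ at the centre of $\mathcal W$, so that $\alpha=0$ and $\nu=\gamma$. Let $z(0,x)=0$ for $x\le0$, and

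$$z(0,x)=c_0\,e_1\int\gamma\,\min(x,10)^\gamma\,d\pi(\gamma)\qquad(x>0).$$

This function is continuous, bounded and monotone in each component.

For $t\le1$, the solution in the cone depends only on the data in $[-10,10]$. There it is the superposition, with weight $c_0\gamma\,d\pi(\gamma)$, of the solutions with data (2.7) for $z^-=0$ and $z^+=e_1$. Define $z^0$ in the cone by the same superposition, and outside it by transport. It is a weak solution, and it has bounded variation by the description following (2.8).

The factor $\gamma$ cancels $1/\nu$ in (3.18). Minkowski's inequality gives the upper bound $C\omega(\varepsilon)$ in the cone. The lower bound in (3.18) has a sign, so it can be integrated against $c_0\gamma\,d\pi$ and gives $c\,\omega(\varepsilon)$.

Outside the cone, $B$ is constant on each side. There the comparison principle and the last estimate of Lemma 3.1 give an error $O(\varepsilon^{1/4})$, which is $O(\omega(\varepsilon))$. For small $c_0$ we have $|z^\varepsilon|\le\frac12$ everywhere. Finally, $\omega(\varepsilon)\to0$ by dominated convergence, and the limit is admissible by §2.3.

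For the last assertion, choose $\varepsilon_n\downarrow0$ with $\omega_*\le4^{-n}$ on $(0,\varepsilon_n]$. Choose $\gamma_n\in(0,\alpha_0]$ with $\varepsilon_{n+1}^{\gamma_n}\ge\frac12$, and let $\pi$ place mass $2^{-n}$ at $\gamma_n$ for each $n\ge1$. On $(\varepsilon_{n+1},\varepsilon_n]$ we then have $\omega\ge2^{-n-1}\ge2^{n-1}\omega_*$. ∎

For example, a density proportional to $\gamma^{p-1}$, with $p>0$, gives the exact rate $|\log\varepsilon|^{-p}$.

**Remark 3.8.** The jump in $w$ is of order one, and the flux is built for the purpose. Nothing is claimed about data of small variation, or about the shallow-water and Euler equations. The number $\alpha_0$ is not explicit. Theorem 3.6 is stable under perturbation of the Riemann data, whereas Theorem 3.7 needs $\alpha=0$. At that value the uniqueness in Theorem 3.6(2) fails, because $A(t)=t$ solves the homogeneous form of (2.6). The error in Theorem 3.7 is measured against the solution that the relaxation selects.

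### 3.5. Trained networks

Let $\mathcal T=\{0<t<1,\ |x|<10-at\}$. For a pair $(u_\theta,v_\theta)\in C^1(\overline{\mathcal T})$ with $u_\theta$ taking values in $\Omega$, the continuous form of the training loss of [1] is

$$\begin{aligned}
\mathcal L_\varepsilon={}&\|\partial_tu_\theta+\partial_xv_\theta\|^2_{L^2(\mathcal T)}+\|\varepsilon(\partial_tv_\theta+a^2\partial_xu_\theta)-f(u_\theta)+v_\theta\|^2_{L^2(\mathcal T)}\\
&+\|(u_\theta,v_\theta)(0)-(u_0,f(u_0))\|^2_{L^2(-10,10)}.
\end{aligned}$$

**Corollary 3.9.** *Take a datum from Theorem 3.7, or from Theorem 3.6 with $\omega(\varepsilon)=\varepsilon^\alpha$. There is $K_1$ such that, for small $\varepsilon$, every such pair with $\mathcal L_\varepsilon\le\varepsilon^{K_1}$ satisfies*

$$\|u_\theta-u^0\|_{L^2(\mathcal T)}\asymp\omega(\varepsilon).$$

*For each small $\varepsilon$, there are $\tanh$ networks of this kind with arbitrarily small loss. Consequently, a bound*

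$$\|u_\theta-u^0\|_{L^2(\mathcal T)}\le C_1(\varepsilon)\,\mathcal L_\varepsilon^{1/2}+r(\varepsilon)$$

*for these networks forces $r(\varepsilon)\ge c\,\omega(\varepsilon)$, whatever the function $C_1$ is.*

*Proof.* Assume $\mathcal L_\varepsilon\le1$, and put $\Delta=\varepsilon^{-1/2}\mathcal L_\varepsilon^{1/4}$. The scalar $L^1$ contraction on $\mathcal T$ gives $\|w_\theta-w^\varepsilon\|_{L^1}\le C\varepsilon^{-1}\mathcal L_\varepsilon^{1/2}$. Both functions are bounded, so $\|w_\theta-w^\varepsilon\|_{L^2}\le C\Delta$.

The error in $(z,m)$ therefore solves the linear system with coefficient $B(w^\varepsilon)$, with data and residuals that are $O(\Delta)$ in $L^2$. Extend these by zero, and let $F_1$ be the first residual. Subtract the solution of

$$z_t+m_x=F_1,\qquad m_t+a^2z_x=0$$

with the same data, which is $O(\Delta)$ in $L^\infty_tL^2_x$.

After rescaling to $\varepsilon=1$, the remainder has a potential $Y$ with compact spatial support, zero data and $\|LY\|_{L^2}\le C\Delta/\varepsilon$. Use the standard wave energy estimate up to $t_0$, and (3.6) from $t_0$ to $1/\varepsilon$. This gives

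$$\|u_\theta-u^\varepsilon\|_{L^2(\mathcal T)}\le C\varepsilon^{-K'}\mathcal L_\varepsilon^{1/4}$$

for some $K'$. Take $K_1=4K'+4$. The first claim follows because $\omega(\varepsilon)\ge\varepsilon^{1/8}$ and the lower bound in (3.18) is located in $\mathcal T$.

For the second claim, mollify $(u^\varepsilon,v^\varepsilon)$ in $x$. The result is $C^1$, its first component stays in a compact subset of the convex set $\Omega$, and its loss tends to zero with the mollification radius. One-hidden-layer $\tanh$ networks are dense in $C^1$ on compact sets [18], which finishes the proof. ∎

## 4. Conclusion

Strict hyperbolicity, a convex entropy, the sub-characteristic condition and uniform $BV$ bounds do not together give any fixed exponent for the Jin–Xin relaxation error. In one $4\times4$ system, the exponent varies continuously over an open set of Riemann data and comes arbitrarily close to zero. For suitable $BV$ data in the same system, convergence holds but is slower than any prescribed rate.

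The restriction of the convergence theorem in [1] to scalar laws therefore cannot simply be removed. If each stage is trained as in Corollary 3.9, then $n$ halvings of $\varepsilon$ leave an error of order $2^{-\alpha n}$ for the data of Theorem 3.6. A rate for systems needs a further hypothesis, such as small variation or a quantitative bound on the reflections between shocks.

## Appendix A. The scalar shock layer

*Proof of Lemma 2.1.* Drop the index and the hat. After the affine change of variables, the flux is $g(w)=sw+\beta(w^2-w)$ and the datum is $\mathbf 1_{x<0}$. With $\partial_\pm=\partial_t\pm a\partial_x$ and $p_\pm=aw\pm v$, the system reads

$$\partial_\pm p_\pm=\pm(g(w)-v).$$

We use the following result of Natalini [3]: on a range of $w$ where $|g'|<a$, this system preserves order in $(p_+,p_-)$ and is a contraction in $L^1\times L^1$.

Comparison with constants and with translates gives $0\le p_\pm\le a\pm s$ and monotonicity in $x$. Moreover,

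$$\partial_+p_+=aw+g(w)-p_+\ge-p_+,$$

so $w\ge\frac{a+s}{2a}e^{-t}$ in the cone. This proves (1). The pair $(\bar w,s\bar w)(x-st)$ is an exact solution, so contraction gives (2).

In the cone, the solution solves a Goursat problem with $p_+=a+s$ on $x=-at$ and $p_-=0$ on $x=at$. It is therefore smooth up to the boundary. Its derivatives are bounded uniformly in time, by induction on the order $n$. Any derivative of $p_\pm$ containing $\partial_\pm$ is of lower order by the equation. The remaining derivatives satisfy

$$\partial_\pm(\partial_\mp^np_\pm)=-\frac{a\mp g'(w)}{2a}\,\partial_\mp^np_\pm+O(1),$$

with zero values where these characteristics enter the cone. Hence they are bounded.

Let $y=x-st$ and $\Phi=\int_{-\infty}^x(w-\bar w)$. The total integral of $w-\bar w$ is zero by symmetry and conservation, so $\Phi$ decays exponentially at both ends. It satisfies

$$\Box\Phi+\Phi_t+B\Phi_x=0,\qquad B=s+\beta(w+\bar w-1).$$

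Monotonicity gives $B_x\le\beta\bar w'<0$ in the sense of measures. Monotonicity and (2) give $|w-\mathbf 1_{y<0}|\le C/|y|$. So there is a fixed $y_0\ge1$ with $(B-s)\operatorname{sign}y\le-\beta/2$ for $|y|\ge y_0$.

Apply the scalar case of (3.2) with $\Sigma=\exp(\tau\sqrt{1+y^2})$. For small $\tau>0$,

$$\Sigma_t+(\Sigma B)_x=\Sigma\Big(\frac{\tau y\,(B-s)}{\sqrt{1+y^2}}+B_x\Big)\le-c\tau\Sigma,\qquad|\partial\Sigma|\le C\tau\Sigma.$$

The error in (3.2) is absorbed for small $\tau$, so $\int e[\Phi]$ decays exponentially. Thus $\|w-\bar w\|_{L^2}\le Ce^{-ct}$. Interpolation with the bounded derivatives in the cone proves (3). ∎
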